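# A Short Proof of the Excess Error Bound for Concept Bottleneck Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much do intermediate concept labels help a learner? For Gaussian linear regression, Koh et al. (2020) answered this by bounding the limiting ratio between the excess errors of an independent concept bottleneck model and a standard model. We give a short, self-contained proof of their result. Each fitted stage of the bottleneck multiplies expected squared length by a scalar, so composing the stages amounts to multiplying two numbers. The proof needs no traces, matrix inverses, or Wishart distributions. It also shows that the bound holds at every sample size $n\ge d+k+1$, where $d$ is the input dimension and $k$ is the number of concepts.

## 1 Introduction

Imagine that a clinic wants to predict a disease score from $d$ measurements, and that its doctors can also record $k$ intermediate findings for the training cases. The clinic could regress the score on the measurements directly. Or it could regress the findings on the measurements, regress the score on the findings, and chain the two fits. What does it gain from the second route?

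Koh et al. (2020, Proposition 1) showed that in a Gaussian linear model, the second route asymptotically multiplies the excess error by at most

$$\frac{\frac kd\sigma_Y^2+\sigma_C^2}{\sigma_Y^2+\sigma_C^2},$$

where $\sigma_C^2$ and $\sigma_Y^2$ are the noise variances of the findings and the score. Their proof expands the error of the chained fit into three random matrix products and checks that the cross terms vanish. It then evaluates three expected traces, and a fourth for the direct fit, each time quoting the mean of an inverse Wishart matrix.

We avoid the expansion. The fitted first stage stretches every fixed vector by the same factor in mean square. It therefore does the same to the independently fitted second stage.

**Contributions.** We prove the proposition under its original hypotheses, including the exact value of the limit, from one lemma and one conditioning step. The lemma is proved in full, and its only calculus is a one-dimensional integration by parts. As by-products, we obtain a finite-sample version of the bound (Section 5) and correct a lower-order term in the original risk formula (Appendix A).

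## 2 Related work

**Theory of concept bottlenecks.** The statement we prove is due to Koh et al. (2020), and their Appendix C contains the only earlier proof of it that we know. Hayashi and Sawada (2023) study a different quantity, the Bayesian generalization error of linear bottleneck networks.

**Regression through intermediate variables.** Cox (1960) showed that an intermediate variable can lower the asymptotic variance of a regression estimate, and Hayashi and Kuroki (2014) extended this to several such variables. Gupta et al. (2021) give finite-sample variance formulas and bounds for a scalar mediator. Karlsson et al. (2022) use Rao–Blackwellization to show that chained least squares is never worse than direct least squares in Gaussian linear systems. They fit all stages on one dataset, and their theorem does not give the factor $k/d$.

**Least squares with Gaussian inputs.** The formula in our Lemma 1 is classical (see Breiman and Freedman, 1983), as are the ideas in its proof. We isolate a coefficient by projecting out the other columns, as in Frisch and Waugh (1933). Distances between a column and the span of the others also underlie the usual derivation of the inverse Wishart mean and the negative second moment identity of Tao and Vu (2010).

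**Products of independent factors.** Goodman (1960) computes the variance of a product of independent scalars by multiplying second moments. Following the length of a vector through one factor at a time is also familiar from products of random matrices (Cohen and Newman, 1984). Our simplification comes from noticing that these ideas apply to the fitted bottleneck.

## 3 Setup

We use the model of Koh et al. (2020). The input $X\in\mathbb R^d$ and the concepts $C\in\mathbb R^k$ are row vectors, the target $Y$ is a scalar, and

$$C=XB+\epsilon_1,\qquad Y=Cb+\epsilon_2,\qquad B^\top B=I_k,\qquad \|b\|=1 .$$

Here $X\sim N(0,\sigma_X^2I_d)$, $\epsilon_1\sim N(0,\sigma_C^2I_k)$ and $\epsilon_2\sim N(0,\sigma_Y^2)$ are independent. We take $\sigma_X^2>0$ and $\sigma_C^2+\sigma_Y^2>0$, so that the estimators and their error ratio are defined.

It follows that $C\sim N(0,(\sigma_X^2+\sigma_C^2)I_k)$. Also $Y=Xv+\epsilon$, where $v=Bb$ is a unit vector and $\epsilon=\epsilon_1b+\epsilon_2\sim N(0,\sigma_C^2+\sigma_Y^2)$ is independent of $X$.

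**Independent bottleneck model.** Let $\hat B$ be the least squares coefficient matrix of $C$ on $X$, computed from $n_1$ i.i.d. samples. Let $\hat b$ be the least squares coefficient vector of $Y$ on $C$, computed from an independent set of $n_2$ samples. The prediction is $\hat Y_{IB}=X\hat B\hat b$.

**Standard model.** Let $\hat v$ be the least squares coefficient vector of $Y$ on $X$, computed from $n$ samples. The prediction is $\hat Y_{SM}=X\hat v$.

**Excess errors.** Let $w$ be a fitted vector and $(X,Y)$ a fresh test point. Since $Y-Xw=\epsilon+X(v-w)$, with $\epsilon$, $X$ and $w$ independent, the excess error of $w$ is

$$\mathcal E(w):=\mathbb E[(Y-Xw)^2]-\mathbb E[(Y-\mathbb E[Y|X])^2]=\sigma_X^2\,\mathbb E\|w-v\|^2 .$$

Because $\|v\|=1$, this gives

$$\mathcal E(w)=\sigma_X^2\big(\mathbb E\|w\|^2-1\big)\qquad\text{whenever }\mathbb Ew=v. \tag{1}$$

## 4 Comparing excess errors

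**Proposition 1 (Limiting ratio of excess errors; Koh et al., 2020).** *With $n_1=n_2=n$,*

$$\lim_{n\to\infty}\frac{\mathcal E(\hat B\hat b)}{\mathcal E(\hat v)}
=\frac{\frac kd\,\frac{\sigma_X^2}{\sigma_X^2+\sigma_C^2}\,\sigma_Y^2+\sigma_C^2}{\sigma_Y^2+\sigma_C^2}
\;\le\;\frac{\frac kd\sigma_Y^2+\sigma_C^2}{\sigma_Y^2+\sigma_C^2}.$$

So the bottleneck pays in full for the concept noise, but for at most a fraction $k/d$ of the target noise. In view of (1), we begin by finding how much least squares lengthens a vector.

**Lemma 1 (Squared length of a least squares estimate).** *Let $Z\in\mathbb R^{n\times p}$ have i.i.d. $N(0,s^2)$ entries, with $s>0$ and $n\ge p+2$. Let $e\sim N(0,\tau^2I_n)$ be independent of $Z$. For fixed $\theta\in\mathbb R^p$, the least squares coefficient vector $\hat\theta$ of $Z\theta+e$ on $Z$ satisfies*

$$\mathbb E\hat\theta=\theta,\qquad \mathbb E\|\hat\theta\|^2=\|\theta\|^2+\tau^2\frac{p}{s^2(n-p-1)} .$$

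*Proof.* The columns of $Z$ are almost surely linearly independent. Let $r$ be the component of the $j$-th column orthogonal to the other columns. It lies in the column space of $Z$, so it is orthogonal to the least squares residual:

$$0=\big\langle r,\;e-Z(\hat\theta-\theta)\big\rangle=\langle r,e\rangle-\|r\|^2(\hat\theta_j-\theta_j).$$

Hence, given $Z$, the coefficient $\hat\theta_j$ has mean $\theta_j$ and variance $\tau^2/\|r\|^2$.

Given the other columns, $r/s$ is a standard Gaussian vector in their orthogonal complement, which has dimension $m=n-p+1\ge3$. Polar coordinates and one integration by parts give

$$\mathbb E\frac{s^2}{\|r\|^2}=\frac{\int_0^\infty t^{m-3}e^{-t^2/2}\,dt}{\int_0^\infty t^{m-1}e^{-t^2/2}\,dt}=\frac1{m-2}.$$

Thus $\mathbb E\hat\theta_j=\theta_j$ and $\mathbb E\hat\theta_j^2=\theta_j^2+\tau^2/(s^2(n-p-1))$. Sum over $j$. ∎

*Proof of Proposition 1.* Take $n_1=n\ge d+2$ and $n_2\ge k+2$, and put

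$$\alpha=\frac{d}{\sigma_X^2(n_1-d-1)},\qquad \beta=\frac{k}{(\sigma_X^2+\sigma_C^2)(n_2-k-1)} .$$

By Lemma 1, $\hat v$ and $\hat b$ are unbiased, with

$$\mathbb E\|\hat v\|^2=1+(\sigma_Y^2+\sigma_C^2)\alpha,\qquad \mathbb E\|\hat b\|^2=1+\sigma_Y^2\beta .$$

Now fix $u\in\mathbb R^k$. Least squares is linear in the response, so $\hat Bu$ is the coefficient vector from regressing the scalar $Cu=X(Bu)+\epsilon_1u$ on $X$. This regression has noise variance $\sigma_C^2\|u\|^2$, and $\|Bu\|=\|u\|$. Lemma 1 therefore gives

$$\mathbb E[\hat Bu]=Bu,\qquad \mathbb E\|\hat Bu\|^2=(1+\sigma_C^2\alpha)\|u\|^2 .$$

Since $\hat b$ is independent of $\hat B$, we may condition on it and take $u=\hat b$:

$$\mathbb E[\hat B\hat b]=v,\qquad \mathbb E\|\hat B\hat b\|^2=(1+\sigma_C^2\alpha)(1+\sigma_Y^2\beta). \tag{2}$$

By (1),

$$\frac{\mathcal E(\hat B\hat b)}{\mathcal E(\hat v)}
=\frac{(1+\sigma_C^2\alpha)(1+\sigma_Y^2\beta)-1}{(\sigma_Y^2+\sigma_C^2)\alpha}
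=\frac{(\beta/\alpha+\sigma_C^2\beta)\,\sigma_Y^2+\sigma_C^2}{\sigma_Y^2+\sigma_C^2}. \tag{3}$$

As $n_1=n_2=n\to\infty$, we have $\beta\to0$ and $\beta/\alpha\to\frac kd\,\frac{\sigma_X^2}{\sigma_X^2+\sigma_C^2}\le\frac kd$. ∎

## 5 Discussion

The proof is now complete. We close with two consequences and one limitation.

**Finite samples.** Equation (3) is exact. For $n_1=n_2=n\ge d+2$, the coefficient of $\sigma_Y^2$ in its numerator is

$$\frac\beta\alpha+\sigma_C^2\beta=\frac kd\cdot\frac{(n-d-1)\,\sigma_X^2+d\,\sigma_C^2}{(n-k-1)(\sigma_X^2+\sigma_C^2)} .$$

The condition $B^\top B=I_k$ forces $k\le d$. So when $n\ge d+k+1$, both $n-d-1$ and $d$ are at most $n-k-1$, and the coefficient is at most $k/d$. The upper bound of Proposition 1 thus holds at each such $n$, without a limit.

No smaller threshold works for all variances. If $d+2\le n\le d+k$ and $\sigma_Y>0$, the same formula shows that the bound fails once $\sigma_C/\sigma_X$ is large enough.

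**Deeper bottlenecks.** Suppose there are several concept layers, each obtained from the previous one by a matrix with orthonormal columns plus independent isotropic Gaussian noise. If each layer is fitted on its own dataset, the conditioning step can be repeated, and each added layer contributes one more factor to (2).

**Shared training data.** Like the original analysis, ours assumes that the two stages are fitted on independent datasets. We use this only when substituting $u=\hat b$, and we do not claim (2) when the stages share their data.

## A Exact excess error of the independent bottleneck

For $n_1\ge d+2$ and $n_2\ge k+2$, equations (1) and (2) give

$$\mathcal E(\hat B\hat b)=\frac{\sigma_X^2\sigma_Y^2}{\sigma_X^2+\sigma_C^2}\,\frac{k}{n_2-k-1}
+\sigma_C^2\,\frac{d}{n_1-d-1}
+\frac{\sigma_C^2\sigma_Y^2}{\sigma_X^2+\sigma_C^2}\,\frac{k}{n_2-k-1}\,\frac{d}{n_1-d-1}.$$

This matches the excess error in Lemma 1 of Koh et al. (2020), except that their last term lacks the factor $k$. The difference arises in their third trace, where $\mathbb E\operatorname{tr}(N^\top AN)$ is evaluated as $\sigma_C^2\,\mathbb E\operatorname{tr}A$. Here $N$ is the $n_1\times k$ matrix of concept noise, and $A$ is independent of $N$. Each of the $k$ columns of $N$ contributes that amount, so the value is $k\sigma_C^2\,\mathbb E\operatorname{tr}A$. The affected term is $O(n^{-2})$ when $n_1=n_2=n$, so their limit is unchanged.
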